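# Fitting Ontologies of Full TGDs: Between DP and Σ₂ᵖ

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of deciding whether some finite set of full tuple-generating dependencies (TGDs) separates given positive from given negative finite structures. For relations of unbounded arity, this problem was known to be DP-hard and in $\Sigma_2^p$. We show that it is complete for neither class unless the polynomial or the exponential hierarchy collapses. It is hard for $\mathrm{P}^{\mathrm{NP}[\log^2 n]}$, and it is solvable in time $n^{O(\log n)}$ with $O(\log^2 n)$ calls to an NP oracle. In the worst case, $n^{\Theta(\log n)}$ homomorphisms are needed to certify that no fitting exists. The running time is optimal, up to the constant in the exponent, under an $\exists\forall$-analogue of the exponential time hypothesis. In contrast, fitting ontologies of single-head TGDs, which may use existential variables, is $\Theta_2^p$-complete. We also show that the triangle has a finite basis of unrestricted TGDs, contrary to a conjecture of Hosemann, Jung, Lutz, and Rudolph.

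## 1 Introduction

A *fitting problem* asks for a formula that is true in given positive examples and false in given negative ones. Hosemann et al. (2025) study the version in which examples are finite relational structures and the formula is an *ontology*, that is, a finite set of TGDs. A basic case is that of *full* TGDs, which have no existential variables and are thus Datalog rules. Fitting them is a way of discovering database constraints. It is also a form of learning from interpretations in inductive logic programming.

Hosemann et al. show that the existence of a fitting ontology of full TGDs is coNP-complete when arities are bounded. For unbounded arities, they prove DP-hardness and membership in $\Sigma_2^p$. The upper bound looks like the natural answer. One has to find an atom that is missing from a negative example, but whose image under every homomorphism into a positive example is present there. There are exponentially many atoms and exponentially many homomorphisms.

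We investigate how far the lower bound can be raised. We prove hardness for $\mathrm{P}^{\mathrm{NP}[\log^2 n]}$, a class that contains $\Theta_2^p=\mathrm{P}^{\mathrm{NP}[\log n]}$, already for one positive and one negative example. We also give an algorithm that runs in time $n^{O(\log n)}$ and makes $O(\log^2 n)$ calls to an NP oracle. Under quasi-polynomial time reductions, the problem is therefore equivalent to the $\Theta_2^p$-complete problems. In particular, it is not $\Sigma_2^p$-hard unless the exponential hierarchy collapses.

The reason is that examples are given as lists of facts. Whatever its arity, a relation with $m$ tuples has VC dimension at most $\log m$, and so it is defined by polynomials of logarithmic degree. It follows that $n^{O(\log n)}$ homomorphisms suffice to rule out all unsuitable atoms. We construct examples for which $n^{\Omega(\log n)}$ homomorphisms are necessary. The same construction excludes time $n^{o(\log n)}$ for every algorithm with an NP oracle, assuming an $\exists\forall$-analogue of the exponential time hypothesis.

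We then show that admitting existential variables can make matters simpler. Ontologies of *single-head* TGDs are more expressive than those of full TGDs, yet fitting them is $\Theta_2^p$-complete under polynomial time reductions. The table summarizes the bounds.

| Ontologies and examples | Lower bound | Upper bound |
|---|---|---|
| full, bounded arity (Hosemann et al. 2025) | coNP | coNP |
| full, VC dimension at most a fixed $d\ge2$ | $\Theta_2^p$ | $\Theta_2^p$ |
| full, arbitrary examples | $\mathrm{P}^{\mathrm{NP}[\log^2 n]}$ | time $n^{O(\log n)}$ with $O(\log^2 n)$ NP calls |
| single-head, arbitrary examples | $\Theta_2^p$ | $\Theta_2^p$ |

Existential variables also help with finite bases. Hosemann et al. prove that the triangle has no finite basis of full TGDs, and they conjecture that this extends to unrestricted TGDs. We construct a finite basis of unrestricted TGDs for it.

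Proofs omitted from the main text are in the appendix.

**Related Work.** The bounds that we improve are from Theorems 18 and 20 of Hosemann et al. (2025). Ten Cate and Dalmau (2015) study the related fitting problem for GAV schema mappings over fixed schemas. Grosser and Lutz (2026) fit Horn description logic ontologies, where arities are at most two. The characterization by homomorphisms is a variant of the classical separation conditions for universal Horn classes; see Ham and Jackson (2018).

We use several known techniques. Degree reduction by VC dimension is as in Smolensky (1997). Jansen and Pieterse (2019) use low-degree polynomials to remove redundant constraints from a CSP, and our chains are a transposed form of those studied by Lagerkvist and Wahlström (2020) and Bessiere et al. (2020). Saving oracle calls by first computing a maximum is the census technique (Hemachandra 1989). Splitting $\log^2 n$ bits into $\log n$ blocks is familiar from limited nondeterminism (Megiddo and Vishkin 1988; Papadimitriou and Yannakakis 1996).

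## 2 Preliminaries

**Instances, Homomorphisms.** An *instance* $I$ is a set of facts $R(a_1,\dots,a_r)$ with $r\ge1$. We write $\mathrm{adom}(I)$ for its set of values and $R^I$ for $\{\bar a\mid R(\bar a)\in I\}$. A *homomorphism* $h:I\to I'$ is a map on values that sends facts of $I$ to facts of $I'$. The $k$-fold direct product of $I$ is $I^k$. We let $[k]=\{1,\dots,k\}$, and logarithms are binary.

**TGDs, Ontologies.** A *TGD* is a universally quantified implication $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar x,\bar z)$. The *body* $\varphi$ and the *head* $\psi$ are non-empty conjunctions of relational atoms, without constants or equality, and all variables of $\bar x$ occur in $\varphi$. The TGD is *full* if $\bar z$ is empty, and *single-head* if $\psi$ is one atom. An *ontology* is a finite set of TGDs. We call it full or single-head if all its members are. By splitting heads, every full ontology can be made single-head.

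**Fitting Problems.** A *fitting instance* is a pair $(\mathsf P,\mathsf N)$ of non-empty finite sets of finite instances. An ontology over the symbols occurring in it *fits* if every $P\in\mathsf P$ satisfies all of its TGDs and every $N\in\mathsf N$ violates at least one.

> **Problem:** Fitting FullTGD-ontology existence
> **Input:** A fitting instance $(\mathsf P,\mathsf N)$.
> **Question:** Is there a full ontology that fits $(\mathsf P,\mathsf N)$?

The problem for single-head ontologies is analogous. Examples are encoded by listing their facts, and $n$ denotes the size of the input. The empty instance satisfies every TGD, so we assume that negative examples are non-empty.

**Candidates, Tests.** Let $N\in\mathsf N$. An *$N$-atom* is an atom $\alpha$ whose arguments are values of $N$ or variables. It is *ground* if it has no variables. A fact *matches* an atom if it results from substituting values for the variables. We write $I\models\alpha$ if some fact of $I$ matches $\alpha$.

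A *candidate* for $N$ is an $N$-atom $\alpha$ with $N\not\models\alpha$. A *test* for $N$ is a pair $(P,h)$ with $P\in\mathsf P$ and $h:N\to P$ a homomorphism. The test *refutes* $\alpha$ if $P\not\models h(\alpha)$, where $h$ leaves variables unchanged. An atom is *unrefuted* if no test refutes it. For full TGDs, the following restates Lemma 3 and Theorem 17 of Hosemann et al. (2025).

**Lemma 1.** *A full ontology fits $(\mathsf P,\mathsf N)$ if and only if every $N\in\mathsf N$ has an unrefuted ground candidate. A single-head ontology fits if and only if every $N\in\mathsf N$ has an unrefuted candidate.*

**Example 1.** Let $N=\{S(a,b),S(b,a)\}$ and
$$P=\{S(0,1),\,S(1,0),\,R(0,1,1),\,R(1,0,0)\}.$$
Neither of the two tests refutes $R(a,b,b)$, and $S(x,y)\wedge S(y,x)\to R(x,y,y)$ fits. If $R(1,0,0)$ is replaced by $R(1,0,1)$, then all ground candidates are refuted. The candidate $R(a,b,z)$ remains unrefuted.

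**Complexity Classes.** $\mathrm{P}^{\mathrm{NP}[f]}$ is the class of problems solvable in polynomial time with $O(f(n))$ adaptive calls to an NP oracle (Wagner 1990; Castro and Seara 1996). We have
$$\mathrm{DP}\subseteq\Theta_2^p=\mathrm{P}^{\mathrm{NP}[\log n]}\subseteq\mathrm{P}^{\mathrm{NP}[\log^2 n]}\subseteq\Delta_2^p=\mathrm{P}^{\mathrm{NP}}\subseteq\Sigma_2^p.$$
QP stands for deterministic time $2^{(\log n)^{O(1)}}$. The *exponential hierarchy* is the union of the classes NExpTime with a $\Sigma_k^p$ oracle. Unless stated otherwise, reductions are many-one and run in polynomial time.

## 3 Upper Bounds for Full TGDs

The aim of this section is to prove the following.

**Theorem 1.** *Fitting FullTGD-ontology existence can be decided in time $n^{O(\log n)}$ with $O(\log^2 n)$ calls to an NP oracle.*

This limits how far the DP lower bound can be improved.

**Corollary 1.** *Fitting FullTGD-ontology existence reduces in time $n^{O(\log n)}$ to a problem in $\Theta_2^p$. Moreover:*

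1. *If it is $\Sigma_2^p$-hard, then the polynomial hierarchy is contained in $\mathrm{QP}^{\mathrm{NP}}$ and the exponential hierarchy collapses to $\mathrm{ExpTime}^{\mathrm{NP}}$.*
2. *If it is $\Delta_2^p$-hard, then every problem in $\mathrm{ExpTime}^{\mathrm{NP}}$ is solvable in exponential time with polynomially many NP calls.*

Fix $N\in\mathsf N$ and consider the following loop, in the style of counterexample-guided QBF solving (Janota and Marques-Silva 2011). Choose a ground candidate that survives all tests found so far, look for a test that refutes it, and repeat. The loop produces a *chain*: a sequence
$$(\alpha_1,\tau_1),\dots,(\alpha_t,\tau_t)$$
of ground candidates and tests such that $\tau_j$ refutes $\alpha_j$, while no $\tau_i$ with $i<j$ does. We show that all chains are short.

Let $T\subseteq D^r$. For $z=(i,b)\in[r]\times D$, let $y_z:D^r\to\{0,1\}$ indicate whether the $i$-th entry of a tuple is $b$. A set $Z\subseteq[r]\times D$ is *shattered* by $T$ if the functions $y_z$, $z\in Z$, take all $2^{|Z|}$ combinations of values on $T$. The *VC dimension* of $T$ is the largest size of a shattered set, and $0$ if $T$ is empty. It is at most $r$, and at most $\log|T|$ for non-empty $T$. The VC dimension of a fitting instance is the maximum over all relations $R^P$ with $P\in\mathsf P$. It is thus at most $\log n$.

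**Lemma 2.** *Let $T\subseteq D^r$ have VC dimension at most $d$, and let $\bar b\in D^r\setminus T$. Some real polynomial of degree at most $d+1$ in the functions $y_z$ is $0$ on $T$ and $1$ at $\bar b$.*

This gives a bound on chains in which the arity does not appear in the exponent.

**Theorem 2.** *In a fitting instance of size $n$ and VC dimension at most $d$, every chain has length at most $n^2(n^2+1)^{d+1}$.*

*Proof.* Partition the chain according to the relation symbol of the candidate and the positive example of the test. There are at most $n^2$ parts, and each is again a chain. Consider one part, with candidates $R(\bar a_1),\dots,R(\bar a_t)$ and tests $(P,h_1),\dots,(P,h_t)$.

For $a\in\mathrm{adom}(N)$ and $b\in\mathrm{adom}(P)$, let $X_{a,b}$ be the function on homomorphisms $h:N\to P$ that is $1$ if $h(a)=b$ and $0$ otherwise. Let $V$ be the real vector space spanned by all products of at most $d+1$ such functions. Then $\dim V\le(n^2+1)^{d+1}$.

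Since $h_j(\bar a_j)\notin R^P$, Lemma 2 yields a polynomial $p_j$ of degree at most $d+1$ that is $0$ on $R^P$ and $1$ at $h_j(\bar a_j)$. Define
$$f_j(h)=p_j(h(\bar a_j)).$$
If $a$ is the $i$-th entry of $\bar a_j$, then $y_{(i,b)}(h(\bar a_j))=X_{a,b}(h)$. Hence $f_j\in V$. By the definition of chains, $f_j(h_j)=1$ and $f_j(h_i)=0$ for $i<j$. The functions $f_1,\dots,f_t$ are therefore linearly independent, and $t\le\dim V$. ∎

The loop thus stops after $n^{O(\log n)}$ rounds, whichever choices it makes. To use few oracle calls, we compute the maximum length of a chain instead of running the loop.

*Proof of Theorem 1.* Let $d=\lfloor\log n\rfloor$. With $t$ given in unary, the following questions are in NP.

- $Q_1(t)$: Are there chains, one for each $N\in\mathsf N$, of total length $t$?
- $Q_2(t)$: Are there such chains and, for each $N$, a ground candidate that no test in the chain for $N$ refutes?

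Prefixes of chains are chains, so binary search finds the largest $t^*$ with $Q_1(t^*)$. By Theorem 2, $t^*\le n^3(n^2+1)^{d+1}$. The search takes $O((d+1)\log n)$ calls and time $n^{O(d+1)}$. We accept if and only if $Q_2(t^*)$ holds.

If a full ontology fits, then the candidates from Lemma 1 witness $Q_2(t^*)$. Conversely, take a witness for $Q_2(t^*)$. If one of its final candidates were refuted by some test, we could append this pair to the corresponding chain, contradicting the maximality of $t^*$. So all of them are unrefuted, and Lemma 1 applies. ∎

For constant $d$, the same algorithm gives the following.

**Corollary 2.** *For every fixed $d$, fitting FullTGD-ontology existence is in $\Theta_2^p$ on inputs of VC dimension at most $d$.*

## 4 Lower Bounds for Full TGDs

We derive three lower bounds from one construction. The first concerns complexity classes.

**Theorem 3.** *Fitting FullTGD-ontology existence is $\mathrm{P}^{\mathrm{NP}[\log^2 n]}$-hard. For every fixed $d\ge2$, it is $\Theta_2^p$-complete on inputs of VC dimension at most $d$. Both lower bounds hold for one positive and one negative example over two binary symbols and one symbol of unbounded arity.*

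In particular, membership in DP would imply $\mathrm{DP}=\mathrm{coDP}$, which collapses the polynomial hierarchy (Kadin 1988).

We reduce from the truth of *local sentences*, by which we mean sentences
$$\Phi=\exists\bar x\ \bigwedge_{j=1}^q\ \forall\bar z\ C_j(\bar x_j,\bar z),$$
where $q\ge1$, each $C_j$ is a Boolean circuit, and each $\bar x_j$ is a subtuple of $\bar x$. The *width* of $\Phi$ is the maximum length of the tuples $\bar x_j$.

**Lemma 3.** *Every problem in $\mathrm{P}^{\mathrm{NP}[\log^2 n]}$ reduces to the truth of local sentences, with inputs of size $n$ mapped to sentences of width $O(\log^2 n)$. For problems in $\Theta_2^p$, width $O(\log n)$ suffices.*

The main step is the following.

**Lemma 4.** *Let $k\ge2$, $\ell\ge1$, and let $\Phi$ be a local sentence of size $\|\Phi\|$ and width at most $k\ell$. In time polynomial in $\|\Phi\|\cdot2^{k+\ell}$, one can construct instances $P$ and $N$ over two binary symbols and one further symbol such that $\Phi$ is true if and only if a full ontology fits $(\{P\},\{N\})$. For $k=2$, the VC dimension is at most $2$.*

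The cost is exponential in $k+\ell$, whereas the permitted width is $k\ell$. Theorem 3 follows by taking $k=\ell=O(\log n)$ for the first claim, and $k=2$ and $\ell=O(\log n)$ for the second, together with Corollary 2. We now describe the construction.

**Selections.** Split each $\bar x_j$ into $k$ disjoint, possibly empty blocks of at most $\ell$ variables. We call the pairs $c\in[q]\times[k]$ that index the blocks *columns*, and the sets $\{j\}\times[k]$ *groups*. A set of columns is *small* if it is a proper subset of a group.

An *option* of column $c$ is a pair consisting of $c$ and a truth assignment to its block. Let $A$ be the set of all options, so $|A|\le qk2^\ell$. A *selection* $\bar s$ is a tuple that contains one option $s_c$ for each column $c$. Let $\mathcal F$ consist of the following subsets of $A$:

1. all singletons;
2. all pairs of options from different groups that disagree on some variable;
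3. for each $j$, all sets that consist of one option from each column of group $j$ and whose combined assignment $\beta$ makes $C_j(\beta,\bar z)$ false for some $\bar z$.

A selection $\bar s$ is *good* if $\{c\mid s_c\in F\}$ is small for every $F\in\mathcal F$. Sets of the first kind never violate this condition, since $k\ge2$. A set of the second or third kind violates it exactly when all its members are selected. Thus a selection is good precisely if its options agree with each other and satisfy every conjunct of $\Phi$. Consequently,
$$\Phi\text{ is true if and only if a good selection exists.}\tag{$*$}$$

**Encoding Satisfiability.** We use a variant of the reduction from satisfiability to clique (Karp 1972). Let $\Psi$ be a CNF with $m\ge2$ clauses, each with at most three literals. Put
$$L_m=\{E(i,i')\mid 1\le i<i'\le m\}.$$
Consider all pairs $(i,\gamma)$ where $\gamma$ assigns the variables of the $i$-th clause and satisfies it. The instance $K_\Psi$ contains $E((i,\gamma),(i',\gamma'))$ whenever $i<i'$ and $\gamma,\gamma'$ agree on their common variables. First components increase along edges, so a homomorphism $L_m\to K_\Psi$ must send each $i$ to some $(i,\gamma)$. These homomorphisms therefore correspond to the satisfying assignments of $\Psi$.

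**The Examples.** Given $\bar z$ as a witness, membership in $\mathcal F$ can be checked in time polynomial in $\|\Phi\|$ and $|A|$. We can thus compute a CNF $\Psi$ as above, with variables that include $w_a$ for all $a\in A$, such that
$$\mathcal F=\big\{\{a\mid\gamma(w_a)=1\}\ \big|\ \gamma\text{ satisfies }\Psi\big\}.$$
We include in $\Psi$ the clause $w_a\vee\neg w_a$ for every $a\in A$ and denote its index by $i_a$. Let $m$ be the total number of clauses. The negative example is
$$N=L_m\cup\{S(i_a,a)\mid a\in A\}.$$
The positive example $P$ has fresh values $0_c$ and $1_c$ for each column $c$. It uses a symbol $R$ with one position per column, and consists of

- the facts of $K_\Psi$;
- for each option $a$ of a column $c$ and each $b\in\{0,1\}$, the fact $S((i_a,\gamma),b_c)$ where $\gamma(w_a)=b$;
- for each small set $Y$, the $R$-fact that has $1_c$ in the positions $c\in Y$ and $0_c$ in all other positions $c$.

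There are at most $q2^k$ small sets, so the time bound is met. The appendix shows that the unrefuted ground candidates are exactly the atoms $R(\bar s)$ with $\bar s$ a good selection.

Our second lower bound concerns the running time in Theorem 1.

**Theorem 4.** *Suppose that fitting FullTGD-ontology existence is decidable in time $n^{o(\log n)}$ with an NP oracle. Then sentences $\exists\bar x\,\forall\bar z\,C(\bar x,\bar z)$, with $|\bar x|=v$ and $C$ a circuit of size at most $2^{\sqrt v}$, are decidable in time $2^{o(v)}$ with an NP oracle.*

*Proof.* Apply Lemma 4 with $q=1$ and $k=\ell=\lceil\sqrt v\,\rceil+2$. The result has size $n\le2^{O(\sqrt v)}$, and hence $n^{o(\log n)}\le2^{o(v)}$. ∎

The assumption that no such $2^{o(v)}$ algorithm exists is the $\exists\forall$-analogue of the exponential time hypothesis (Impagliazzo and Paturi 2001) mentioned earlier. It is much less studied than the original hypothesis. It implies that the fitting problem is not in $\Delta_2^p$.

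Our third lower bound needs no assumption. A *certificate* for $N$ is a set of tests that together refute all ground candidates. By Lemma 1, a certificate exists exactly when no full ontology fits $(\mathsf P,\{N\})$. For $\mathsf P=\{P\}$, a certificate with $t\ge1$ tests amounts to a homomorphism $N\to P^t$ that also preserves non-facts.

**Theorem 5.**

1. *If no full ontology fits $(\mathsf P,\{N\})$, then there is a certificate with $n^{O(\log n)}$ tests.*
2. *For every $k\ge2$, there is a fitting instance $(\{P\},\{N\})$ of size $2^{O(k)}$ that no full ontology fits and for which every certificate has at least $2^{k^2}$ tests.*

On the examples of Point 2, every run of the loop from Section 3 takes $n^{\Omega(\log n)}$ rounds.

## 5 Fitting Existence for Single-Head TGDs

When the head atom may contain existential variables, the quasi-polynomial term disappears.

**Theorem 6.** *The existence of a fitting single-head ontology is $\Theta_2^p$-complete.*

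Unless $\mathrm{P}^{\mathrm{NP}[\log^2 n]}=\Theta_2^p$, the larger class of ontologies is thus strictly easier to fit. The reason is that a candidate can be weakened until it is almost matched by a fact of the negative example.

**Lemma 5.** *If $N$ has an unrefuted candidate, then there are a fact $\phi\in N$, a value $a$ of $N$, and an unrefuted candidate all of whose values other than $a$ occur in $\phi$.*

*Proof.* Choose an unrefuted candidate $\alpha$ with as few occurrences of values as possible. If it has none, any $\phi$ and $a$ will do. Otherwise, replace one occurrence of a value $a$ by a fresh variable. The resulting atom is still unrefuted, so by minimality it is not a candidate. Hence some $\phi\in N$ matches it, and $\phi$ contains all its values. ∎

For such a candidate, the outcome of a test $(P,h)$ depends only on $P$, the fact $h(\phi)$, and the value $h(a)$. There are only polynomially many such triples, which leads to the upper bound. For the lower bound, we encode truth values by the choice of existential positions, as Hosemann et al. (2025) do for inclusion dependencies. We then use the instances $K_\Psi$ to switch positive examples on and off.

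## 6 A Finite Basis for the Triangle

An ontology is a *finite TGD-basis* of an instance $I$ if it entails, over finite and infinite instances, exactly the TGDs over the symbols of $I$ that are true in $I$. Let
$$J=\{R(a,b)\mid a,b\in\mathbb F_3,\ a\ne b\},$$
where $\mathbb F_3$ is the field with three elements. Hosemann et al. (2025, Theorem 13) show that the full TGDs true in $J$ have no finite basis of full TGDs. In their conclusion, they conjecture that finite TGD-bases need not exist and that $J$ witnesses this. We refute the second part.

**Theorem 7.** *The instance $J$ has a finite TGD-basis.*

Once an edge of $J$ is chosen to represent $0$ and $1$, the field operations are definable by conjunctive queries (CQs). TGDs with existential variables can say that these operations are total. Finitely many ring identities then force every finite part of a model, up to indistinguishable values, into a power of $J$.

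By Lemma 5 of Hosemann et al., a finite basis of the positive examples fits whenever any ontology does. For $\mathsf P=\{J\}$ and negative examples over $R$, fitting ontology existence for unrestricted TGDs is therefore in polynomial time.

## 7 Conclusion

We have determined the complexity of fitting full ontologies up to quasi-polynomial time reductions. For bounded VC dimension and for single-head ontologies, we have determined it up to polynomial time reductions. We have not identified a class for which the general problem for full TGDs is complete under polynomial time reductions. If the exponential hierarchy does not collapse and the hypothesis stated after Theorem 4 holds, none of the classes from DP to $\Sigma_2^p$ listed in Section 2 is such a class. One may ask whether the problem reduces back to local sentences of width $O(\log^2 n)$. It would also be good to derive non-membership in $\Delta_2^p$ from a more established assumption.

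## A Proofs for Sections 2 and 3

**Proof of Lemma 1.** "⇐". For each $N$, take an unrefuted candidate $\alpha$. Read the values of $N$ as universally quantified variables, and form the TGD with body $N$ and head $\alpha$, quantifying the variables of $\alpha$ existentially. This TGD is full if $\alpha$ is ground. It holds in all positive examples because $\alpha$ is unrefuted. It fails in $N$ under the identity map.

"⇒". Each $N$ violates some TGD of the fitting ontology, say under the homomorphism $g$ from its body to $N$. Applying $g$ to the head atom gives a candidate $\alpha$. In the full case we choose a head atom that fails, and $\alpha$ is ground. For every test $(P,h)$, the map $h\circ g$ sends the body into $P$. Since $P$ satisfies the TGD, $P\models h(\alpha)$. ∎

**Proof of Corollary 1.** Pad inputs to length $n^{c\log n}$ for a sufficiently large constant $c$. By Theorem 1, the padded problem is in $\Theta_2^p$.

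For Point 1, hardness gives $\Sigma_2^p\subseteq\mathrm{QP}^{\mathrm{NP}}$. Assume inductively that $\Sigma_k^p\subseteq\mathrm{QP}^{\mathrm{NP}}$. A problem in $\Sigma_{k+1}^p$ is then solvable in nondeterministic quasi-polynomial time with an NP oracle. After quasi-polynomial padding it is in $\Sigma_2^p$. Quasi-polynomials are closed under composition, so the problem is in $\mathrm{QP}^{\mathrm{NP}}$. Finally, a problem in the exponential hierarchy enters the polynomial hierarchy when padded to length $2^{n^{O(1)}}$. It is thus solvable in time $2^{n^{O(1)}}$ with an NP oracle.

For Point 2, the same padding takes a problem in $\mathrm{ExpTime}^{\mathrm{NP}}$ to $\Delta_2^p$. It then reduces to fitting instances of size $2^{n^{O(1)}}$. On these, Theorem 1 needs exponential time and $n^{O(1)}$ calls. ∎

**Proof of Lemma 2.** Let $T'=T\cup\{\bar b\}$. Suppose that $T'$ shatters $Z$, and let $z\in Z$. The tuples of $T'$ on which $y_z$ differs from $y_z(\bar b)$ belong to $T$ and shatter $Z\setminus\{z\}$. Hence $T'$ has VC dimension at most $d+1$.

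The monomial $\prod_{i\in[r]}y_{(i,b_i)}$ takes the required values, so it remains to lower its degree. If $|Z|>d+1$, then $T'$ does not shatter $Z$. Thus there is a $Z'\subseteq Z$ such that
$$\prod_{z\in Z'}y_z\prod_{z\in Z\setminus Z'}(1-y_z)=0\quad\text{on }T'.$$
Expanding this identity expresses $\prod_{z\in Z}y_z$ on $T'$ as a linear combination of multilinear monomials of smaller degree. Repeated substitution eliminates all monomials of degree above $d+1$. ∎

## B Proofs for Section 4

**Proof of Lemma 3.** Take a polynomial time machine that makes at most $f$ calls to SAT on the given input. By adding counters, we may assume that it respects both bounds even when it receives wrong answers.

The existential variables of $\Phi$ include $f$ answer bits $\bar u$ and one truth assignment per call. We require that the run with answers $\bar u$ accepts, and that each positively answered formula is satisfied by its assignment. This is a polynomial time condition. With auxiliary existential variables, it becomes a conjunction of clauses of width at most three.

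We add one conjunct $\forall\bar z\,C(\bar u,\bar z)$. The circuit $C$ simulates the run with answers $\bar u$ and checks that $\bar z$ satisfies none of the negatively answered formulas. Then $\Phi$ is true exactly when there is an accepting run in which all answers are correct. Its width is at most $\max(f,3)$. ∎

**Proof of Lemma 4.** A homomorphism $h:N\to P$ restricts to one from $L_m$ to $K_\Psi$. It thus determines a satisfying assignment of $\Psi$ and a set $F_h\in\mathcal F$. The value $h(i_a)$ has exactly one $S$-successor. For each option $a$ of a column $c$, this forces
$$h(a)=\begin{cases}1_c&\text{if }a\in F_h,\\0_c&\text{otherwise.}\end{cases}$$
Conversely, every $F\in\mathcal F$ equals $F_h$ for some $h$. In particular, tests exist. We consider the ground candidates by relation symbol.

*Candidates $E(u,v)$.* Either one argument is an option, or $u,v\in[m]$ and $u\ge v$. Every test refutes such a candidate.

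*Candidates $S(u,v)$.* Every test refutes the candidate unless $u=i_a$ and $v$ is an option of the same column $c$ as $a$. In that case $v\ne a$, since $S(i_a,a)\in N$. Take $h$ with $F_h=\{a\}$. The only $S$-successor of $h(u)$ is $1_c$, while $h(v)=0_c$. So this test refutes the candidate.

*Candidates $R(\bar s)$.* All ground $R$-atoms are candidates, since $N$ has no $R$-facts. Position $c$ of $R^P$ holds only $0_c$ and $1_c$. Hence every test refutes $R(\bar s)$ unless $\bar s$ is a selection. For a selection, $R(h(\bar s))\in P$ if and only if $\{c\mid s_c\in F_h\}$ is small. Thus $R(\bar s)$ is unrefuted exactly when $\bar s$ is a good selection.

Correctness now follows from $(*)$ and Lemma 1.

For $k=2$, small sets have at most one element, so no $R$-fact contains two values of the form $1_c$. A shattered set of size two would have to involve two different columns and realize all four combinations of their values. Hence $R^P$ has VC dimension at most $1$. The binary relations have VC dimension at most $2$. ∎

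**Proof of Theorem 5.** For Point 1, take a chain of maximum length. Every ground candidate is refuted by some test. A candidate that survived all tests in the chain could therefore be used to extend it. So these tests form a certificate, and Theorem 2 bounds their number.

For Point 2, apply Lemma 4 with $\ell=k$ and $q=1$, where $|\bar x_1|=k^2$ and $C_1$ is constantly false. The fitting instance has size $2^{O(k)}$, and no full ontology fits it. There are $2^{k^2}$ selections. The only set of columns that is not small is the whole group. Hence a test $(P,h)$ refutes $R(\bar s)$ only if $F_h$ contains all $k$ options of the selection $\bar s$. Since $|F_h|\le k$, each test refutes at most one selection. ∎

## C Proofs for Section 5

**Proof of Theorem 6.** *Upper bound.* For all $N\in\mathsf N$, $P\in\mathsf P$, facts $\phi\in N$ and $\phi'\in P$, and values $a$ of $N$ and $a'$ of $P$, consider the question whether some homomorphism $N\to P$ maps $\phi$ to $\phi'$ and $a$ to $a'$. These are polynomially many NP questions. Binary search finds the number $t$ of positive ones with $O(\log n)$ calls.

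One final call guesses $t$ distinct questions with witnessing homomorphisms. These must be all the positive questions. For each $N$, it also guesses a candidate of the form in Lemma 5, and it checks that none of the guessed tests for $N$ refutes that candidate. Matching a single atom takes polynomial time, so this is an NP call.

Every test agrees on the values of the candidate with a guessed test into the same positive example. A candidate that passes the check is therefore unrefuted. By Lemmas 1 and 5, the final call succeeds exactly when a single-head ontology fits.

*Lower bound.* By Lemma 3, we may start from a local sentence $\Phi$ of logarithmic width with $v\ge1$ existential variables. Form the following polynomially many pairs $(X,\Psi)$ of a set of literals and a CNF.

- For each existential variable $x$, take $X=\{x,\neg x\}$ and a satisfiable $\Psi$.
- For each $j$ and each assignment $\beta$ to $\bar x_j$, let $X$ be the set of literals made true by $\beta$. Let $\Psi$ be satisfiable exactly when $C_j(\beta,\bar z)$ is false for some $\bar z$.

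We may assume that all $\Psi$ have the same number $m\ge2$ of clauses, each with at most three literals. Then $\Phi$ is true if and only if there is a set $Y$ of literals such that

(i) $Y$ contains $x$ or $\neg x$ for every existential variable $x$, and

(ii) $X\not\subseteq Y$ for every pair $(X,\Psi)$ with $\Psi$ satisfiable.

We use each literal $\lambda$ and a copy $\lambda^*$ of it as values. Let $R$ have one position per literal. For a set $X$ of literals, let $\bar t_X$ have $\lambda^*$ in position $\lambda$ if $\lambda\in X$, and $\lambda$ otherwise. Let $B$ consist of all facts $R(\bar t_{\{x,\neg x\}})$ and one fact, with a new symbol $U$, that lists all $4v$ values. The negative example is $N=B\cup L_m$. The positive examples are
$$P_0=N\cup\{R(\bar t_\emptyset)\}\qquad\text{and}\qquad P_{X,\Psi}=B\cup K_\Psi\cup\{R(\bar t_{\{\lambda\}})\mid\lambda\in X\}.$$
Because of the $U$-fact, every test is the identity on $\mathrm{adom}(B)$. The only test into $P_0$ is the identity. A test into $P_{X,\Psi}$ exists exactly when $\Psi$ is satisfiable.

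A candidate survives the test into $P_0$ if and only if $R(\bar t_\emptyset)$ matches it. The entries of $\bar t_\emptyset$ are distinct. Such a candidate is therefore an atom $\alpha_Y$ that has $\lambda$ in position $\lambda$ for all $\lambda$ in some set $Y$, and distinct variables elsewhere.

The fact $R(\bar t_X)$ matches $\alpha_Y$ if and only if $X\cap Y=\emptyset$. Hence $\alpha_Y$ is a candidate exactly when (i) holds. In that case, $P_{X,\Psi}\models\alpha_Y$ if and only if $X\not\subseteq Y$. So $\alpha_Y$ is an unrefuted candidate exactly when (i) and (ii) hold, and Lemma 1 completes the proof. ∎

## D Proofs for Section 6

**Proof of Theorem 7.** Equality is defined in $J$ by the CQ
$$\mathsf{eq}(x,y)=\exists u,w\ \big(R(u,w)\wedge R(x,u)\wedge R(x,w)\wedge R(y,u)\wedge R(y,w)\big).$$
Let $Q$ be the set of all tuples $(\pi(0),\pi(1),\pi(a),\pi(b),\pi(a+b))$, where $a,b\in\mathbb F_3$ and $\pi$ is a permutation of $\mathbb F_3$. Write these tuples as the rows of a matrix. Its five columns are distinct values of $J^{|Q|}$. Let $\mathsf{add}(o,e,x,y,z)$ be the CQ whose atoms are the facts of $J^{|Q|}$ and whose free variables are these columns.

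Every homomorphism from a finite power of $J$ to $J$ is a projection followed by a permutation (Greenwell and Lovász 1974). Thus $\mathsf{add}$ defines $Q$ in $J$. For each edge $(o,e)$, it defines addition in the copy of $\mathbb F_3$ with zero $o$ and unit $e$. We obtain a CQ $\mathsf{mul}$ for multiplication in the same way.

Let $\mathsf{dom}(x)=\exists x'\,R(x,x')$. For terms $s,t$ over $0,1,+,\cdot$, let $[s=t]$ be the following CQ. It reads $0,1$ as $o,e$, introduces a quantified variable for each compound subterm using $\mathsf{add}$ or $\mathsf{mul}$, and relates the two results by $\mathsf{eq}$. The ontology $\mathcal O$ consists of the implications below, each of which becomes a TGD once quantified variables are renamed apart.

1. Symmetry of $R$, symmetry and transitivity of $\mathsf{eq}$, and
$$\mathsf{dom}(x)\to\mathsf{eq}(x,x),\qquad R(x,y)\wedge\mathsf{eq}(x,x')\to R(x',y).$$
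2. For $\mathsf{op}\in\{\mathsf{add},\mathsf{mul}\}$,
$$R(o,e)\wedge\mathsf{dom}(x)\wedge\mathsf{dom}(y)\to\exists z\,\mathsf{op}(o,e,x,y,z),$$
$$\mathsf{op}(o,e,x,y,z)\wedge\mathsf{op}(o,e,x',y',z')\wedge\mathsf{eq}(x,x')\wedge\mathsf{eq}(y,y')\to\mathsf{eq}(z,z').$$
3. $R(o,e)\wedge\mathsf{dom}(x)\wedge\mathsf{dom}(y)\wedge\mathsf{dom}(z)\to[s=t]$, where $s=t$ ranges over the associative, commutative, distributive, and unit laws, as well as $x+x+x=0$ and $x^3=x$.
4. $R(o,e)\wedge R(x,y)\to[(x+y+y)^2=1]$ and $R(o,e)\wedge[(x+y+y)^2=1]\to R(x,y)$.

All of these hold in $J$, and hence so does every consequence of $\mathcal O$.

Conversely, let $\rho$ be a TGD true in $J$, let $M$ be a model of $\mathcal O$, and let $g$ map the body of $\rho$ into $M$. Fix an edge $(o,e)$ of $M$. By Point 1, $\mathsf{eq}$ is an equivalence relation on $\mathrm{adom}(M)$, and $R$ is invariant under it. By Point 2, $\mathsf{add}$ and $\mathsf{mul}$ induce operations on the classes, and $[s=t]$ holds exactly when $s$ and $t$ evaluate to the same class. By Point 3, the classes form a commutative ring that satisfies $3x=0$ and $x^3=x$.

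Let $K$ be the subring generated by $1$ and the classes in the image of $g$. It is finite, since it is spanned over $\mathbb F_3$ by monomials with exponents at most two. It has no non-zero nilpotent elements, so it is a product of fields. Each of these fields satisfies both identities and is therefore $\mathbb F_3$. Hence $K\cong\mathbb F_3^k$ for some $k\ge0$, as in the representation theorem of McCoy and Montgomery (1937).

By Point 4, two elements of $K$ are related by $R$ exactly when they differ in all coordinates. The instance induced on $K$ is thus $J^k$, which for $k=0$ is a single loop. It satisfies $\rho$, since witnesses for the head can be chosen coordinatewise. Choose such witnesses in $K$ and replace them by representatives in $M$. As $R$ is invariant under $\mathsf{eq}$, this extends $g$ to the head of $\rho$. Therefore $M\models\rho$. ∎
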